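# The price of choosing the semi-metric in functional estimation of the conditional extreme value index under random right censoring

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kernel estimators of the conditional extreme value index with a functional covariate depend on a semi-metric, and so does their rate of convergence. We study estimation at a given curve when the right semi-metric is unknown. The response is heavy-tailed and right-censored, with polynomial bounds on its second-order behavior and on the censoring. We propose a max–min of censored Hill estimators. Suppose that the covariate is Gaussian and that the target curve differs from its mean by a Cameron–Martin element. Then, for every τ < 1/2 and all Hilbertian semi-metrics at once, the error is at most the bias bound of a ball of probability $n^{-\tau}$. This holds up to a negligible remainder and the error of reconstructing the curves from $n^{o(1)}$ possibly noisy measurements. The exponent 1/2 is optimal, whereas a known semi-metric allows the exponent 1. Under regular variation of the small ball exponents, we also obtain optimal rates for all semi-norms when the curves are measured finely enough, and the best exponent for every finite family of semi-norms. For countable families, a version holds under any covariate law at almost every curve.

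**Key words:** censored data; conditional extreme value index; functional data; semi-metric selection; minimax adaptation.

**AMS 2010 Mathematics Subject Classification:** 62G32; 62G20; 62N02.

**Résumé.** Nous estimons l'indice conditionnel des valeurs extrêmes sous censure lorsque la semi-métrique adaptée à la covariable fonctionnelle est inconnue. Pour une covariable gaussienne mesurée assez finement et une courbe cible de Cameron–Martin, un estimateur max–min s'adapte à toutes les semi-métriques hilbertiennes. Le prix de cette adaptation est le remplacement de n par √n, et il est inévitable.

## 1. Introduction

Let X be a random curve in a space **E**, Y a positive response and C a positive censoring variable. The data are n independent copies of (X, Z, δ), where Z = min(Y, C) and $\delta=\mathbf 1_{\{Y\le C\}}$. In some results only finitely many measurements of X are available. We assume the following.

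**(H1)** Y and C are independent given X and, for a measurable function λ ≥ 0,

$$\mathbb P(Y>t\mid X=x')=r_1(x')\exp\Big\{-\int_1^t\lambda(u|x')\frac{du}{u}\Big\},\qquad t\ge1 .$$

A target curve x is fixed, at which $\lambda(u|x)\to1/\gamma_1(x)\in(0,\infty)$. We wish to estimate the conditional extreme value index $\gamma_1(x)$. The error of an estimator is measured by $\mathcal E(\hat\gamma)=|\log(\hat\gamma/\gamma_1(x))|$.

Rutikanga and Diop (2021) localize a censored Hill estimator with a semi-metric d and study its asymptotic normality for a given d. Their numerical work compares the semi-metrics

$$d_q(x,x')=\Big(\int (x^{(q)}-x'^{(q)})^2\Big)^{1/2},\qquad q=2,3,4,\tag{1}$$

and they report that the choice affects accuracy. Their theory leaves two questions open. Can the data make this choice, among these semi-metrics or among all reasonable ones? What does it cost?

To state the answer, write

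$$\varphi_d(r)=\mathbb P(d(x,X)\le r),\qquad r_d(u)=\min\{r\ge0:\varphi_d(r)\ge u\}.$$

Suppose that the tail varies by at most ω(r) over the d-ball of radius r. For usual functional covariates and Hölder moduli, the best possible error with known d is asymptotically $\omega(r_d(1/n))$.

Our main result concerns Gaussian covariates and Cameron–Martin targets. One estimator, which is given neither a semi-metric nor a bandwidth, essentially reaches $\omega(r_d(1/\sqrt n))$ for all Hilbertian d and all ω (Theorem 1). No estimator can improve on √n, even when only two suitable semi-metrics compete (Theorem 5). In this sense, **not knowing the semi-metric replaces the sample size by its square root**. Smaller families can cost less, and Theorem 4 gives their exact price. For the Gaussian curves of Section 3.2, choosing between $d_3$ and $d_4$ replaces n by $n^{27/31}$.

### 1.1. Literature review

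The censored Hill estimator goes back to Beirlant *et al.* (2007) and Einmahl *et al.* (2008). Ndao *et al.* (2016) and Stupfler (2016) added finite-dimensional covariates. Extremes with functional covariates were studied by Gardes and Girard (2012), by Rutikanga and Diop (2021) under censoring, and by Chaouch and Bouchentouf (2026) in a location–scale model.

In functional regression with a fixed semi-norm, logarithmic rates, lower bounds and adaptive bandwidths are given by Mas (2012), Chagny and Roche (2016) and Chowdhury and Chaudhuri (2016). Ferraty and Vieu (2006) raise the choice of the semi-metric as an open question. Cross-validation has been used within parametrized families, for integrated loss, by Ait-Saïdi *et al.* (2008) and Timmermans *et al.* (2013). Shang (2020) proposes a Bayesian selection. We know of no earlier pointwise guarantee over all semi-norms, and of no earlier determination of the price of the choice, even in uncensored regression.

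Several of our ideas have precedents. Pairwise comparison through auxiliary estimators is the method of Goldenshluger and Lepski (2008). Max–min formulas come from isotonic regression (Robertson *et al.*, 1988), and Chatterjee (2024) uses penalized ones on intervals. That pairs of classes govern the estimation of a real functional is a principle found in Cai and Low (2004). Here the auxiliary estimators are computed on intersections of neighborhoods. The max–min form keeps the leading constant equal to one, and the Gaussian correlation inequality of Royen (2014) ensures that the intersections contain data.

### 1.2. Construction of the estimator

Fix the threshold $y_n=\exp\sqrt{\log n}$. For S ⊂ {1, …, n}, put

$$D(S)=\sum_{i\in S}\delta_i\mathbf 1_{\{Z_i>y_n\}},\qquad \hat\gamma(S)=\frac1{D(S)}\sum_{i\in S}\log_+(Z_i/y_n).$$

When S indexes the curves in a ball, $\hat\gamma(S)$ is the estimator of Rutikanga and Diop with the uniform kernel.

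A *system of windows* is a list of at most $(n+1)^v$ subsets U of {1, …, n}, each with a real rank rk(U). The list and the ranks depend only on the covariate data, and v ≥ 1 is non-random. Unless stated otherwise, rk(U) = |U|. Set $k=(6v+9)\log(n+1)$ and

$$\eta(S)=\begin{cases}\sqrt{k/D(S)}&\text{if }D(S)\ge k,\\ \infty&\text{otherwise,}\end{cases}\qquad s(U)=\max_{V:\ \mathrm{rk}(V)\ge \mathrm{rk}(U)}\eta(U\cap V).$$

Thus s(U) is small when U shares many uncensored exceedances with every window of at least its rank. The estimator is defined by

$$\log\hat\gamma_n=\max_U\min_V\big\{\log\hat\gamma(U\cap V)-s(U)+s(V)\big\},\tag{2}$$

where U and V range over the windows with finite s. If there are none, we set $\hat\gamma_n=1$.

Section 2 states the results, Section 3 treats two examples and Section 4 concludes. The proofs are in the Appendix.

## 2. Assumptions and asymptotic results

A *modulus* is a nondecreasing function ω on [0, ∞) with ω(0) = 0. Fix M ≥ 5. The class 𝒫(d, ω) consists of the conditional laws of (Y, C) that satisfy (H1) and, for all u ≥ M and all x′ with d(x, x′) ≤ 1/M:

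**(H2)** $\ \big|\log\big(\gamma_1(x)\lambda(u|x')\big)\big|\le\omega(d(x,x'))+Mu^{-1/M}$;

**(H3)** $\ \mathbb P(Z>u,\ \delta=1\mid X=x')\ge u^{-M}$.

**Remark 1.** Suppose that λ(u|·) is Lipschitz at x, uniformly in u, and that λ(u|x) converges at a polynomial rate. Then (H2) holds with a linear ω and some M. Condition (H3) asks neither regular variation of the censoring law nor its continuity in the covariate. The estimators use neither M nor ω.

For a window U, let $b(U)=\max_{i\in U}\sup_{u\ge y_n}|\log(\gamma_1(x)\lambda(u|X_i))|$.

**Proposition 1.** *Under (H1), for any system of windows, with probability at least $1-2n^{-2}$ given the covariate data,*

$$\mathcal E(\hat\gamma_n)\le\min_U\{b(U)+2s(U)\}.$$

Put $\varepsilon_n=2M\exp(-\sqrt{\log n}/M)$, which is of smaller order than every power of 1/log n. We say that an estimator *achieves the radius $\varrho_n$ for d* if, for all large n with $\varrho_n\le1/M$,

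$$\mathbb P\big(\mathcal E(\hat\gamma_n)\le\omega(\varrho_n)+\varepsilon_n\big)\ge1-6n^{-2}\quad\text{for every modulus }\omega\text{ and every model in }\mathcal P(d,\omega).\tag{3}$$

### 2.1. Adaptation to the semi-metric

The first two theorems use only raw measurements of the curves.

**(G)** X is Gaussian in a separable Banach space **E**, and h = x − 𝔼X has finite Cameron–Martin norm |h|. Instead of X we observe $W=TX+e\in\mathbb R^m$. Here T is a known continuous linear map, and e is a centered Gaussian vector, possibly zero, independent of (X, Y, C). Both may depend on n.

Under (G), semi-metrics are of the form d(x, x′) = ‖x − x′‖ for a continuous semi-norm. We call d *Hilbertian* if ‖·‖² is a quadratic form. This includes (1), its weighted and localized versions, and Euclidean distances between projections.

Let X°, W° be the centered variables. Write $\mathbb E[X^\circ|W^\circ]=\Gamma W^\circ$ with Γ linear, and $R=X^\circ-\Gamma W^\circ$. The *reconstruction error* is

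$$\Delta_n(d)=\mathbb E\|R\|+3\sigma\sqrt{\log n},\qquad \sigma^2=\sup\{\mathbb Ef(R)^2: f\text{ linear},\ |f|\le\|\cdot\|\}.$$

We have $\sigma\le\sqrt{\pi/2}\,\mathbb E\|R\|$, and by Jensen's inequality 𝔼‖R‖ is at most the mean error of any linear smoother. So if some smoother has error $O(m^{-a})$ with a > 0, polylogarithmic m makes $\Delta_n(d)$ smaller than any given power of 1/log n.

**Theorem 1 (all Hilbertian semi-metrics).** *Assume (G) and $m\le n^\kappa$, where τ, κ > 0 and τ + κ < 1/2. Take as windows all the sets*

$$\{i:(W_i-Tx)^{\top}A(W_i-Tx)\le a\},\qquad A\text{ positive semi-definite},\ a\ge0,$$

*with v = m² + 1. Then, for every Hilbertian d, the estimator (2) achieves the radius*

$$r_d(n^{-\tau})+\Delta_n(d).$$

*The sample size from which (3) holds depends only on τ, κ, M and |h|.*

This estimator uses neither τ, nor the covariance of X, nor the noise level. If $m=n^{o(1)}$, the conclusion holds for every τ < 1/2.

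**Theorem 2 (all semi-norms).** *Assume (G) and $m\le n^{1/4}$, and let $J=\lceil n^{1/4}\rceil$. Take as windows all the sets*

$$\{i:\max_{j\le J}|a_j^\top(W_i-Tx)|\le a\},\qquad a_j\in\mathbb R^m,\ a\ge0,$$

*with v = 2J(m + 1). Let d be given by any continuous semi-norm for which $r_d(e^{-\ell})$ is, as ℓ → ∞, of the order of a regularly varying function of negative index. Then (2) achieves the radius $C_d\,r_d(1/n)+\Delta_n(d)$ for a constant $C_d$.*

For countable families, the Gaussian assumption can be dropped.

**Theorem 3 (any covariate law).** *Let X be fully observed, with any law, and let $d^{(1)},d^{(2)},\dots$ be jointly measurable semi-metrics. Put ℓ = ⌈log n⌉ and v = 1. For j ≤ ℓ and $r\in\{(2/3)^l:0\le l\le3\ell\}$, take the window $\{i:d^{(j)}(x,X_i)\le2r\}$, with rank $\#\{i:d^{(j)}(x,X_i)\le r\}$. Then, for almost every x under the law of X, every j and every τ ∈ (0, 1/2), the estimator (2) achieves the radius $3r_{d^{(j)}}(n^{-\tau})+2/n$ for $d^{(j)}$.*

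### 2.2. Optimality

An estimator has *accuracy* e on a class if ℙ(ℰ ≤ e) ≥ 4/5 in every model of the class. In Theorems 4 and 5 and in (5), estimators may use the whole curves and the law of X. We say that d is of *exponential type* α > 0 if $-\log\varphi_d$ is regularly varying at zero with index −α. In that case

$$r_d(n^{-\tau})\sim\tau^{-1/\alpha}r_d(1/n),\qquad r_d(1/n)=(\log n)^{-1/\alpha+o(1)}.\tag{4}$$

For any covariate law, Lemma 4 below shows that every accuracy on 𝒫(d, ω) is at least

$$\min\{1,\ \omega(r_d(1/(2n)))\}.\tag{5}$$

Hence, for exponential type and $\omega(t)=Lt^\beta$, Theorems 1–3 attain the minimax rate of an estimator that knows d. In Theorems 1 and 2 this requires $\Delta_n(d)=O(r_d(1/n))$. The next results identify what is lost.

**Theorem 4 (the price of a finite family).** *Let X be Gaussian and fully observed, x any curve, and 𝒟 a finite family of continuous semi-norm semi-metrics of exponential type. Define*

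$$\frac1{\tau^*}=\max_{d,d'\in\mathcal D}\ \limsup_{u\to0}\frac{\log\mathbb P\big(d(x,X)\le r_d(u),\ d'(x,X)\le r_{d'}(u)\big)}{\log u}.$$

*(a) If 0 < τ < τ\*, the estimator (2), built on all balls of 𝒟 centered at x with v = 2, achieves the radius $r_d(n^{-\tau})$ for every d ∈ 𝒟.*

*(b) If τ > τ\*, then for infinitely many n no estimator has accuracy $Lr_d(n^{-\tau})+\varepsilon_n$ on 𝒫(d, t ↦ Lt) simultaneously for all d ∈ 𝒟 and L ∈ [0, 1].*

Write $e_n(\mathcal P)$ for the infimum of the accuracies attainable on 𝒫.

**Theorem 5 (the square root is unavoidable).** *Let X be Gaussian. In (a) and (b), let d, d′ be given by continuous semi-norms of exponential type α, and fix $\omega(t)=Lt^\beta$ with L, β > 0.*

*(a) $e_n(\mathcal P(d,\omega))\sim\omega(r_d(1/n))$.*

*(b) If d(x, X) and d′(x, X) are independent and identically distributed, then*

$$e_n\big(\mathcal P(d,\omega)\cup\mathcal P(d',\omega)\big)\sim\omega\big(r_d(1/\sqrt n)\big)\sim2^{\beta/\alpha}\,e_n(\mathcal P(d,\omega)).$$

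*(c) Let X be infinite-dimensional, x = 𝔼X and τ > 1/2. There is c > 0 such that, for each large n, there are two Hilbertian semi-metrics d, d′ of rank O(log² n), with $r_d=r_{d'}$, that have the following property. No estimator has accuracy $r_d(n^{-\tau})+c/\log n$ on the class of Pareto models satisfying (H3) in which $\log\gamma_1$ is 1-Lipschitz on the whole of **E**, for d or for d′.*

**Remark 2.** Condition (H2) is local at x, whereas Rutikanga and Diop use global Lipschitz conditions. Part (c) shows that the exponent 1/2 in Theorem 1 cannot be raised even under a global condition.

Finally, some dependence on the number of measurements is necessary.

**Proposition 2.** *Assume (G) with x = 𝔼X. Let d be Hilbertian, and let $\nu_1\ge\nu_2\ge\cdots$ be the covariance eigenvalues of X for d. For every n, any accuracy on 𝒫(d, t ↦ t) of an estimator based on $(W_i,Z_i,\delta_i)_{i\le n}$ is at least $c\min\{1,(\sum_{j>m}\nu_j)^{1/2}\}$, where c > 0 is universal.*

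## 3. Examples

### 3.1. Brownian curves observed on a grid

Let X be Brownian motion on [0, 1], x = 0 and ω(t) = t. Suppose X is observed without noise at the points j/m, with m even and $m=n^{o(1)}$. Then R is a chain of independent Brownian bridges. For the L² distance, $\mathbb E\|R\|^2=1/(6m)$, σ = 1/(πm), and classically $-\log\varphi_d(r)\sim1/(8r^2)$.

By Theorem 1, the optimal rate $(\log n)^{-1/2}$ is reached as soon as m ≥ log n. Since $\sum_{j>m}\nu_j\asymp1/m$, Proposition 2 rules this rate out when m = o(log n). So the order log n of points per curve is necessary and sufficient.

Now suppose that the tail is governed by one half of the record, through one of the semi-norms

$$\|z\|^2=\int_0^{1/2}z(t)^2dt,\qquad \|z\|'^2=\int_{1/2}^1\big(z(t)-z(1/2)\big)^2dt .$$

The variables ‖X‖ and ‖X‖′ are independent and identically distributed, with $-\log\varphi(r)\sim1/(32r^2)$. By Theorem 5, the minimax accuracy is asymptotically $(32\log n)^{-1/2}$ if the relevant half is known, and $(16\log n)^{-1/2}$ if it is not. When m/log n → ∞, the estimator of Theorem 1 attains the second value, although it is not told that only two semi-metrics compete.

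### 3.2. Third or fourth derivative

Let $X(t)=\sqrt2\sum_{j\ge1}(\pi j)^{-5}\xi_j\cos(\pi jt)$, with independent standard normal $\xi_j$. Take x = 0 and 𝒟 = {d₃, d₄}, as in (1).

**Corollary 1.** *For this family, τ\* = 27/31.*

## 4. Conclusion and further work

For Gaussian covariates and Cameron–Martin targets, the choice among all Hilbertian semi-metrics can be left to the data, at the exact price n → √n. For a finite family, the price is set by the probabilities of pairwise intersections of balls.

Three limitations remain. Theorem 2 gives the optimal rate over all semi-norms but not the optimal constant. At almost every curve, we adapt only to countable families. Finally, the results are asymptotic and we report no simulations. The estimator of Theorem 3 has O(log² n) windows and is easy to compute, but those of Theorems 1 and 2 involve very large searches, for which efficient algorithms are needed.

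## 5. Appendix

### 5.1. Preliminary

We use the following published results.

**(T1)** Let G be a centered Gaussian vector and K, K′ closed symmetric convex sets. For a vector a of Cameron–Martin norm |a| ≤ ∞,

$$e^{-|a|^2/2}\,\mathbb P(G\in K)\le\mathbb P(G\in K+a)\le\mathbb P(G\in K).$$

The law of G is log-concave. A semi-norm of weak variance σ² satisfies $\mathbb P(\|G\|>\mathbb E\|G\|+\sigma t)\le e^{-t^2/2}$, and its median is at least a universal multiple of $(\mathbb E\|G\|^2)^{1/2}$ (Bogachev, 1998). Moreover (Royen, 2014),

$$\mathbb P(G\in K\cap K')\ge\mathbb P(G\in K)\,\mathbb P(G\in K').$$

**(T2)** Let N(S) count the points of an n-sample from P that fall in S. Suppose that a class of sets picks out at most H subsets of any 2n points. Then, with probability at least $1-n^{-2}$, all its members satisfy

$$\big|\sqrt{N(S)}-\sqrt{nP(S)}\big|\le2\sqrt{\log(8n^2H)}.$$

This follows from the two relative deviation inequalities of Vapnik and Chervonenkis (Boucheron *et al.*, 2005, Theorem 5.1).

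**(T3)** Let 𝒩(K, K′) be the least number of translates of K′ covering K, and $B_2$ the Euclidean unit ball. There are universal a, b > 0 such that $\mathcal N(\Theta,B_2)\le\mathcal N(B_2,a\Theta^\circ)^b$ for every symmetric convex body Θ with polar Θ° (Artstein *et al.*, 2004).

For S ⊂ {1, …, n}, put

$$A(S)=\sum_{i\in S}\mathbf 1_{\{Z_i>y_n\}}\int_{y_n}^{Z_i}\lambda(u|X_i)\frac{du}u .$$

**Lemma 1.** *Under (H1), with conditional probability at least $1-2n^{-2}$, every intersection S of two windows with D(S) ≥ k satisfies $|\log(A(S)/D(S))|\le\eta(S)$.*

**Proof.** Condition on the covariate data. Given $C_i$ and the event $Z_i>y_n$, the variable $E=\int_{y_n}^{Y_i}\lambda(u|X_i)\,du/u$ is standard exponential. Observation i contributes $\mathbf 1_{\{E\le c\}}$ to D and min(E, c) to A, where c is the same integral taken up to $C_i$. For every real a,

$$\mathbb E\,e^{a\mathbf 1_{\{E\le c\}}-(e^a-1)\min(E,c)}=\int_0^ce^ae^{-e^at}dt+e^{-e^ac}=1.$$

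By independence, $\mathbb E\exp\{aD(S)-(e^a-1)A(S)\}=1$.

Let j ≥ k and $t=\sqrt{k/j}\le1$. On $\{D=j,\ A\le je^{-t}\}$, the exponent with a = t is at least $j(t-1+e^{-t})\ge k/3$. On $\{D=j,\ A\ge je^{t}\}$, the exponent with a = −t is at least $j(e^t-1-t)\ge k/3$. By Markov's inequality each event has probability at most $e^{-k/3}=(n+1)^{-2v-3}$. Sum over j ≤ n and over the at most $(n+1)^{2v}$ intersections. ∎

**Proof of Proposition 1.** The ratio $A(S)/\sum_{i\in S}\log_+(Z_i/y_n)$ is an average of values $\lambda(u|X_i)$ with i ∈ S and $u\ge y_n$. Of two windows, one has rank at least that of the other, so η(U ∩ V) ≤ s(U) + s(V). Fix $U_*$ with $s(U_*)<\infty$. On the event of Lemma 1, every V with finite s therefore satisfies

$$\big|\log\hat\gamma(U_*\cap V)-\log\gamma_1(x)\big|\le b(U_*)+s(U_*)+s(V).$$

Choosing $U=U_*$ in the maximum in (2) gives $\log\hat\gamma_n\ge\log\gamma_1(x)-b(U_*)-2s(U_*)$. Choosing $V=U_*$ in each minimum gives $\log\hat\gamma_n\le\log\gamma_1(x)+b(U_*)+2s(U_*)$. ∎

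**Lemma 2.** *Let c > 0 and ϱ ≤ 1/M. Suppose that a window $U_*$ satisfies $d(x,X_i)\le\varrho$ for all $i\in U_*$, and*

$$|U_*\cap V|\ge kn^c\quad\text{whenever }\mathrm{rk}(V)\ge\mathrm{rk}(U_*).\tag{6}$$

*Then, for $n\ge n_0(c,M)$ and every model in 𝒫(d, ω), we have $\mathcal E(\hat\gamma_n)\le\omega(\varrho)+\varepsilon_n$ with conditional probability at least $1-3n^{-2}$.*

**Proof.** By (H2), $b(U_*)\le\omega(\varrho)+\varepsilon_n/2$. By (H3), for each V in (6), $D(U_*\cap V)$ is a sum of independent Bernoulli variables with mean at least $y_n^{-M}kn^c\ge8kn^{c/2}$. By Chernoff's bound it falls below half its mean with probability at most $e^{-k}$. Since $(n+1)^ve^{-k}\le n^{-2}$, we have $s(U_*)\le n^{-c/4}\le\varepsilon_n/4$ with probability at least $1-n^{-2}$. Apply Proposition 1. ∎

**Lemma 3.** *Let P be the law of the observed covariate. Suppose that each window indexes the sample points in a set S, and has rank N(S⁰) for an associated set S⁰. Suppose that the sets S, and the sets S⁰, form non-random classes picking out at most $(2n+1)^v$ subsets of any 2n points. Let $v\le n^a$, 2τ + a < 1 and $c_n=(\log n)^{-9}$. Assume that*

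$$P(S\cap S')\ge c_nP(S^0)P(S'^0)\ \text{ for all }S,S',\qquad P(S_*^0)\ge c_nn^{-\tau}.$$

*Then, for $n\ge n_0(\tau,a)$, the window of $S_*$ satisfies (6) with c = (1 − 2τ − a)/2, with probability at least $1-n^{-2}$.*

**Proof.** Apply (T2) to the sets S⁰ and S ∩ S′. Its bound is O(√k). With $u=c_nn^{-\tau}$ we have $kn^c=o(nc_nu^2)$. Hence $N(S_*^0)\ge nu/2$, and every S of at least this rank has P(S⁰) ≥ u/4. For such S, $P(S_*\cap S)\ge c_nu^2/4$, so $N(S_*\cap S)\ge nc_nu^2/8\ge kn^c$. ∎

For the lower bounds, let $P_f$, with f measurable and |f| ≤ 1, be the following model. Given X = x′, Y is Pareto with $\log\gamma_1(x')=f(x')$, and C is an independent standard Pareto variable. This model satisfies (H3), because $\mathbb P(Z>u,\delta=1|X)\ge u^{-4}/4$.

If f = f′ outside a set of probability at most 1/(2n), the two sample laws are within 1/2 in total variation. Two events of probability at least 4/5, one under each law, must then intersect. So accuracies e under $P_f$ and e′ under $P_{f'}$ force

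$$e+e'\ge|f(x)-f'(x)|.\tag{7}$$

**Lemma 4.** *Let $g=\omega(d(x,\cdot))$, $g'=\omega'(d'(x,\cdot))$ and 0 < a ≤ 1, and suppose that $\mathbb P(g(X)+g'(X)<2a)\le1/(2n)$. If an estimator has accuracy e on 𝒫(d, ω) and e′ on 𝒫(d′, ω′), then e + e′ ≥ 2a.*

**Proof.** Put f = min(g − a, a) and f′ = max(f, a − g′). Then f(x) = −a and f′(x) = a. Also |f − f(x)| ≤ g and |f′ − f′(x)| ≤ g′, so $P_f$ and $P_{f'}$ belong to the respective classes. Finally f = f′ wherever g + g′ ≥ 2a. Apply (7). ∎

Taking d′ = d and ω′ = ω gives (5).

### 5.2. Proof of main results

**Proof of Theorem 1.** Let P be the law of W − Tx = W° − Th, and put $c_0=e^{-|h|^2/2}$. Write $h=\mathbb E[\hat hX^\circ]$, where ĥ is a centered Gaussian linear functional of X with variance |h|². Then $Th=\mathbb E[\hat hW^\circ]$ has Cameron–Martin norm at most |h| for W°. By (T1), for closed symmetric convex K, K′,

$$P(K\cap K')\ge c_0\,\mathbb P(W^\circ\in K)\,\mathbb P(W^\circ\in K')\ge c_0P(K)P(K').\tag{8}$$

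Since R is independent of W°, two applications of the upper bound in (T1) give

$$\mathbb P(\|\Gamma W^\circ\|\le r)\ge\mathbb P(\|X^\circ\|\le r)\ge\varphi_d(r).\tag{9}$$

The set $K_*=\{w:\|\Gamma w\|\le r_d(n^{-\tau})\}$ is one of our ellipsoids, and $P(K_*)\ge c_0n^{-\tau}$. The ellipsoids are nonnegativity sets of functions in a vector space of dimension m(m + 1)/2 + 1. Their Vapnik–Chervonenkis dimension is therefore at most v, and Sauer's lemma gives the required counts. By Lemma 3, with S⁰ = S and any a ∈ (2κ, 1 − 2τ), the window $U_*$ of $K_*$ satisfies (6).

It remains to bound the distances in $U_*$. We have

$$X_i-x=\Gamma(W_i-Tx)+R_i-(h-\Gamma Th).$$

Here $h-\Gamma Th=\mathbb E[\hat hR]$ has semi-norm at most σ|h|, by the Cauchy–Schwarz inequality. By (T1), $\max_i\|R_i\|\le\mathbb E\|R\|+\sigma\sqrt{6\log n}$ with probability at least $1-n^{-2}$. On this event, for large n,

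$$d(x,X_i)\le\|\Gamma(W_i-Tx)\|+\Delta_n(d)\quad\text{for all }i.\tag{10}$$

Lemma 2 completes the proof. ∎

**Proof of Theorem 2.** Relations (8)–(10) hold for every semi-norm. We must replace the ball by a polytope with few faces.

After a linear change of coordinates on the support of W°, we may write $W_i-Tx=\zeta_i=\xi_i-h'$, with $\xi_i$ standard Gaussian and |h′| ≤ |h|. Write $\|\Gamma w\|=\sup_{t\in\Theta}\langle t,w\rangle$, with Θ compact, convex and symmetric, and work in the span of Θ. Put $\rho(\ell)=r_d(e^{-\ell})$. By (9), ρ(ℓ)Θ° has Gaussian measure at least $e^{-\ell}$.

We use the packing argument of Kuelbs and Li (1993). By (T1), each translate of ρ(ℓ)Θ° by a point of $\sqrt{2\ell}\,B_2$ has measure at least $e^{-2\ell}$. So at most $e^{2\ell}$ such translates can be disjoint, and

$$\mathcal N\big(\sqrt{2\ell}\,B_2,\ 2\rho(\ell)\Theta^\circ\big)\le e^{2\ell}.$$

By (T3), for a universal $C_0$, the set Θ contains a Euclidean net of mesh $C_0\rho(\ell)/\sqrt\ell$ with at most $e^{C_0\ell}$ points. Let $\Theta_j$ be this net for $\ell_j=2^j(\log n)/(4C_0)$, j ≥ 0. Then $|\Theta_0|\le J$.

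There are at most $e^{3C_0\ell_j}$ pairs $(t,t')\in\Theta_j\times\Theta_{j+1}$. The inequalities

$$|\langle t-t',\xi_i\rangle|\le|t-t'|\sqrt{32C_0\ell_j}$$

therefore hold for all i ≤ n, all j and all these pairs, except with probability at most $2n\sum_je^{-13C_0\ell_j}\le n^{-2}$ for large n. Approximate each t ∈ Θ by its nearest points in the successive nets and sum the increments. This gives

$$\|\Gamma\zeta_i\|\le\max_{t\in\Theta_0}|\langle t,\zeta_i\rangle|+C\sum_{j\ge0}\rho(\ell_j)\quad\text{for all }i.\tag{11}$$

The polytope $K_*=\{w:\max_{t\in\Theta_0}|\langle t,w\rangle|\le r_d(n^{-1/5})\}$ contains the ball $\{w:\|\Gamma w\|\le r_d(n^{-1/5})\}$. Hence $P(K_*)\ge c_0n^{-1/5}$. Our polytopes are intersections of 2J half-spaces, so they pick out at most $(N+1)^v$ subsets of N points. Lemma 3 with τ = 1/5 and a = 0.55 gives (6).

By (10) and (11), the curves in this window are within

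$$r_d(n^{-1/5})+C\sum_j\rho(\ell_j)+\Delta_n(d)$$

of x. By Potter's bounds, the first two terms are $O(r_d(1/n))$. Apply Lemma 2. ∎

**Proof of Theorem 3.** We first prove a correlation inequality that holds on average under any law μ. Let B and B′ denote the closed balls of two semi-metrics. Put

$$S(x)=B(x,2r)\cap B'(x,2r'),\qquad F(y,z)=B(y,r)\cap B'(z,r').$$

If x ∈ F(y, z), then F(y, z) ⊂ S(x). With the convention 0/0 = 0, Tonelli's theorem gives

$$\int\frac{\mu(B(x,r))\,\mu(B'(x,r'))}{\mu(S(x))}\,\mu(dx)\le\iint\int_{F(y,z)}\frac{\mu(dx)}{\mu(F(y,z))}\,\mu(dy)\,\mu(dz)\le1 .$$

At stage ℓ there are O(ℓ⁴) pairs of windows. By Markov's inequality, the set of x at which the first integrand exceeds ℓ⁸ for some pair has measure O(ℓ⁻⁴). By the Borel–Cantelli lemma, the correlation hypothesis of Lemma 3 holds at almost every x for all large n, with S⁰ the ball of half the radius.

Let $d=d^{(j)}$, and let r be the smallest grid radius with $r\ge r_d(n^{-\tau})$. It exists when the claimed radius is at most 1/M, and it satisfies $2r\le3r_d(n^{-\tau})+2/n$. Apply Lemmas 3 and 2 to its window. ∎

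**Proof of Theorem 4.** (a) Let $u=n^{-\tau}$, and let $U_*$ be the window of the d-ball of radius $r_d(u)$. Apply (T2) to the balls and their pairwise intersections, noting that τ < τ\* ≤ 1 and k = O(log n). A d′-ball of rank at least $|U_*|$ has probability at least u/4, so it contains the d′-ball of radius $r_{d'}(u/4)$. Its intersection with our d-ball thus has probability at least $n^{-\tau/\tau^*-o(1)}$. By (T2) again, (6) holds with c = (1 − τ/τ\*)/2. Apply Lemma 2.

(b) Fix $\tau^*<\tau_0<\tau_1<\tau$. For some pair d, d′ and some sequence u → 0, the probability in the definition of τ\* is at most $u^{1/\tau_0}$. Take $n=\lceil u^{-1/\tau_1}\rceil$, $r=r_d(n^{-\tau_1})$ and $r'=r_{d'}(n^{-\tau_1})$. The function

$$p(s,s')=\mathbb P\big(d(x,X)\le s,\ d'(x,X)\le s'\big)$$

then satisfies p(r, r′) = o(1/n).

Fix an integer H ≥ 3. By (T1), p is log-concave, so Ω = {p > 1/(2nH)} is convex. It is also closed upwards, and for large n in our sequence it does not contain (r, r′). Separation gives L, L′ ≥ 0, not both zero, such that

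$$Ls+L's'\ge b:=Lr+L'r'\quad\text{on }\Omega .$$

Normalize so that b = min(r, r′). Then L, L′ ≤ 1.

The event {Ld(x, X) + L′d′(x, X) < (1 − 2/H)b} is covered by the events

$$\{Ld(x,X)\le jb/H,\ \ L'd'(x,X)\le(H-1-j)b/H\},\qquad 1\le j\le H-1 .$$

Each has probability at most 1/(2nH), since its two bounds add up to less than b. (If L or L′ is zero, let the corresponding radius tend to infinity.) By Lemma 4, an estimator as in the statement would satisfy

$$Lr_d(n^{-\tau})+L'r_{d'}(n^{-\tau})+2\varepsilon_n\ge(1-2/H)\,b .$$

By (4), the left side is at most $((\tau_1/\tau)^{1/\alpha}+o(1))\,b$, where α is the larger of the two types. For large H this is a contradiction. ∎

**Proof of Theorem 5.** *Upper bounds.* We have τ\* = 1 in (a) and τ\* = 1/2 in (b). Apply Theorem 4(a) and (4), and let τ increase to τ\*.

*Lower bounds.* In (a), use (5). In (b), the function $G(t)=-\log\mathbb P(\omega(d(x,X))\le t)$ is regularly varying with index −p, where p = α/β. Let g, g′ be as in Lemma 4 and fix an integer H. Independence and the convexity of $t^{-p}$ give, as a → 0,

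$$\mathbb P\big(g(X)+g'(X)<2a\big)\le\sum_{j=1}^He^{-G(2aj/H)-G(2a(H-j+1)/H)}\le He^{-(2-o(1))(1+1/H)^{-p}G(a)}.$$

Take $a=(1-\theta)\,\omega(r_d(n^{-1/2}))$ with θ ∈ (0, 1), so that $2G(a)\sim(1-\theta)^{-p}\log n$. If (1 − θ)(1 + 1/H) < 1, the probability is o(1/n). By Lemma 4, every accuracy is at least a. Let θ → 0.

*Part (c).* Translate so that x = 0, and put ℓ = ⌈log n⌉. Choose continuous linear functionals that are independent standard normal under the law of X. Split them into three blocks of sizes ℓ², ℓ and ℓ. Let $s_0,s_1,s_2$ be the root mean squares over these blocks. For θ ∈ (0, 1) and a large constant ρ, define

$$\|\cdot\|^2=\rho^2s_0^2+s_1^2+\theta^2s_2^2,\qquad \|\cdot\|'^2=\rho^2s_0^2+\theta^2s_1^2+s_2^2 .$$

Let d and d′ be the corresponding distances divided by log n. By symmetry $r_d=r_{d'}$.

Let z(t) ∈ (0, 1) solve (z − 1 − log z)/2 = t. This is a decreasing function of t. Fix $1/2<\tau_1<\tau_2<\tau$, and then θ such that $z(\tau_2)+3\theta^2<z(\tau_1)$. By Cramér's theorem and the law of large numbers,

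$$\mathbb P\big(s_1^2\le z(\tau_2),\ s_2^2\le2,\ \rho^2s_0^2\le\rho^2+\theta^2\big)=n^{-\tau_2+o(1)} .$$

Consequently, for large n,

$$r_d(n^{-\tau})\log n\le\rho+\frac{z(\tau_2)+3\theta^2}{2\rho}.\tag{12}$$

By Chernoff's bounds for chi-square variables, the complement of

$$F=\{|s_0^2-1|\le\rho^{-4},\ \ s_1^2+s_2^2\ge2z(\tau_1),\ \ s_1\le3,\ \ s_2\le3\}$$

has probability $O(e^{-c_\rho\ell^2}+n^{-2\tau_1}+n^{-2})=o(1/n)$. On F, expanding the square roots gives, with an absolute constant C,

$$\tfrac12(\|\cdot\|+\|\cdot\|')\ge a:=\rho+\frac{z(\tau_1)}{2\rho}-\frac C{\rho^3}.$$

For large ρ, the constant a is strictly greater than the right side of (12).

On F, define

$$g=\frac{\|\cdot\|-\|\cdot\|'}2=\frac{(1-\theta^2)(s_1^2-s_2^2)}{2(\|\cdot\|+\|\cdot\|')}.$$

For either semi-norm, the last numerator is bounded by 9 and is (12/θ)-Lipschitz on F. The denominator is at least 2ρ and is (4/θ)-Lipschitz. So for large ρ we have |g| ≤ 1, and g is 1-Lipschitz on F for both semi-norms. Moreover, on F,

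$$0\le g+a\le\|\cdot\|,\qquad 0\le a-g\le\|\cdot\|'.$$

Thus g remains 1-Lipschitz for ‖·‖ if we give it the value −a at 0, and for ‖·‖′ if we give it the value a at 0. Extend these two functions to **E** by McShane's formula, truncate them at ±a, and divide by log n. The resulting functions f and f′ are 1-Lipschitz for d and d′ respectively. They agree on F and differ by 2a/log n at x. By (7), every common accuracy is at least a/log n. Comparing with (12) proves (c). ∎

**Proof of Proposition 2.** Independent noise can be simulated, so it suffices to treat W = TX. Let q(x′) be the d-distance from x′ − x to the range of Γ. Then q ≤ d(x, ·). The variable q(X) is a function of R, so it is independent of W. As the range of Γ has dimension at most m, $\mathbb Eq(X)^2\ge\sum_{j>m}\nu_j$. We may assume that this sum is positive. By (T1), the median a of q(X) is at least a universal multiple of its square root, and ℙ(q(X) < a) = 1/2.

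Let θ = min(a, 1)/3, and let C be an independent standard Pareto variable. In a first model, Y is standard Pareto and independent of X. In a second model,

$$\mathbb P(Y>t\mid X=x')=\begin{cases}t^{-1-\theta}&\text{if }q(x')<a,\\ 2t^{-1}-t^{-1-\theta}&\text{otherwise.}\end{cases}$$

In the first case λ = 1 + θ, so $\gamma_1(x)=1/(1+\theta)$. In the other case λ ∈ [1 − θ, 1], so

$$|\log(\gamma_1(x)\lambda)|\le\log\frac{1+\theta}{1-\theta}\le3\theta\le a\le d(x,x').$$

Since λ ∈ [2/3, 4/3], (H3) also holds. Both models therefore lie in the class. In both, Y is standard Pareto given W, so the observations have the same law. Every accuracy is thus at least ½ log(1 + θ) ≥ θ/3. ∎

**Proof of Corollary 1.** Put $Q=d_4(0,X)^2=\sum_j\xi_j^2(\pi j)^{-2}$ and $Q'=d_3(0,X)^2=\sum_j\xi_j^2(\pi j)^{-4}$. For a, b ≥ 0, Riemann sums give, as ℓ → ∞,

$$-\frac1\ell\log\mathbb E\,e^{-(a\ell^2Q+b\ell^4Q')/2}\to\frac1{2\pi}\int_0^\infty\log\Big(1+\frac a{s^2}+\frac b{s^4}\Big)ds=\frac12\sqrt{a+2\sqrt b}=:\Lambda(a,b).$$

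To evaluate the integral, factor the argument of the logarithm as $(1+w_1^2/s^2)(1+w_2^2/s^2)$ and use $\int_0^\infty\log(1+w^2/s^2)\,ds=\pi w$ for Re w > 0.

The function Λ is differentiable for a, b > 0. At (z, z′) = 2∇Λ(a, b), Chernoff's bound and the Gärtner–Ellis lower bound give

$$-\frac1\ell\log\mathbb P(\ell Q\le z,\ \ell^3Q'\le z')\to\Lambda-\frac{az+bz'}2=\frac1{8z}+\frac{z^2}{2z'} .\tag{13}$$

These points fill the region 0 < 8z³ < z′. The same argument in one variable gives the limit 1/(8z) for Q alone and $\tfrac38z'^{-1/3}$ for Q′ alone.

The balls of probability $e^{-\ell}$ therefore correspond to z → 1/8 and z′ → 27/512. This point lies inside the region, where (13) is continuous and equals 1 + 4/27. Hence 1/τ\* = 31/27. ∎
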